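# Universality of Spectral Minima and Essential Spectra in the Second Weyl Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which real numbers are spectral minima (ground state energies) of symmetric differential operators with rational polynomial coefficients in two or more variables. They are exactly the limits of computable nonincreasing sequences of rationals. Consequently, for one fixed operator in two variables, the upper bound hierarchy of Klep, Magron and Volčič has no computable error bound, and no computable sequence of lower bounds converges to the minimum. We also construct a single family $f_0+\theta f_1+\theta^2f_2$ of nonnegative operators in two variables whose Friedrichs extensions realize every closed subset of $[0,\infty)$ as an essential spectrum. Two variables are necessary for both results. For a semibounded operator in one variable, the essential spectrum has countable boundary, and the spectral minimum is a computable number if the coefficients are rational.

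*Key words and phrases.* Noncommutative polynomial optimization, Weyl algebra, spectral minimum, essential spectrum, computable number, cyclic module.

## 1 Introduction

The Weyl algebra in $m$ variables consists of the differential operators on $\mathbb R^m$ with polynomial coefficients. Its symmetric elements are the polynomial Hamiltonians of $m$ bosonic modes. Finding the bottom of their spectrum is the basic problem of polynomial optimization in unbounded operator variables.

Klep, Magron and Volčič [KMV25] showed that this spectral minimum is always the limit of a nonincreasing sequence $(\lambda_d)_d$, where each $\lambda_d$ solves a generalized eigenvalue problem. They left the rate of convergence open. Rates have since been proved for hierarchies in the Pauli algebra [KLM26, ABRB26]. For Bell inequalities, rates that are computable uniformly in the input are excluded by [JNV+21].

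Lower bounds in Weyl algebras are less well understood. Schmüdgen's Positivstellensatz [Sch05] requires ellipticity and underlies the semidefinite method of Cimprič [Cim10]. Several relaxations without denominators are known to be incomplete [NGA+13, Ker26]. With many modes, Hilbert's tenth problem makes positivity undecidable [Kie03, CJMM24]. To our knowledge, nine is the smallest number of modes for which this was available (see Section 2). These arguments use operators with integer spectra, so they do not show that any individual ground state energy is hard to compute.

A related question is which spectra can occur. Every closed subset of $[0,\infty)$ is the essential spectrum of the Neumann Laplacian on some bounded planar domain [HSS91]. Such a domain has infinitely many free parameters, while a polynomial Hamiltonian has finitely many.

### Contributions

We show that two modes already allow arbitrary behavior, and that one mode does not.

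1. For two or more modes and rational coefficients, the existence of a computable sequence of upper bounds is the *only* constraint on a finite spectral minimum (Theorem 1). In particular, there is no computable convergence rate for the hierarchy of [KMV25], even with constants depending on the operator.
2. One quadratic family of two-mode operators realizes every closed subset of $[0,\infty)$ as the essential spectrum of a Friedrichs extension (Theorem 2).
3. Positivity is undecidable for two modes and bounded degree (Theorem 3).
4. For semibounded one-mode operators, the analogs of Theorems 1 and 2 fail (Theorem 10).

The main step is that polynomial differential equations in two variables can multiply the occupation number of one mode by an integer. They can therefore run a counter machine. The resulting system has many unknowns, and a cyclic vector reduces it to one unknown without adding a mode.

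Several ideas are borrowed. Storing counters in prime exponents is due to Minsky and Conway [Min67, Con72]. Spectral encodings of machines appear in [Gra14, CPW15], and penalty terms are standard in Hamiltonian complexity [KKR06]. The cyclic vector argument adapts Stafford's proof that modules of finite length over Weyl algebras are cyclic [Sta78]. The modules we need do not have finite length.

## 2 Diophantine inspiration

The number operators $N_i=\frac12(x_i^2-\partial_i^2-1)$, $i=1,\dots,m$, commute and have joint spectrum $\mathbb N_0^m$. For an integer polynomial $p$, the operator $p(N_1,\dots,N_m)^2$ has spectral minimum $0$ if $p$ has a zero in $\mathbb N_0^m$. Otherwise its spectral minimum is at least $1$. By Matiyasevich's nine unknowns theorem [Jon82], these cases cannot be distinguished algorithmically for $m=9$.

This construction produces only integer eigenvalues. It also gives nothing for $m=2$, where Hilbert's tenth problem is open. Below we keep only *linear* equations in $N_1,N_2$. They describe lines in $\mathbb N_0^2$, and we pass between lines by restricting functions to the coordinate axes.

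## 3 Two modes

### 3.1 Weyl algebra basics and problem statement

Let $\mathcal W_m$ be the algebra over $\mathbb Q$ generated by $x_i,\partial_i$ for $i\le m$, with involution $x_i^\star=x_i$, $\partial_i^\star=-\partial_i$. It is a simple Noetherian domain acting on the Schwartz space $\mathcal S(\mathbb R^m)$. For a symmetric operator $f$ on this space, put
$$\sigma_{\min}(f)=\inf\{\langle f\psi,\psi\rangle:\psi\in\mathcal S(\mathbb R^m),\ \|\psi\|=1\}.$$
If this number is finite, it is the bottom of the spectrum of the Friedrichs extension $\hat f$. We write $\sigma_{\rm ess}(f)$ for the essential spectrum of $\hat f$.

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. It is *computable* if both it and its negative are upper semicomputable.

**Theorem 1.** *Let $m\ge2$. For $\alpha\in\mathbb R$, the following are equivalent:*

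(i) *$\alpha=\sigma_{\min}(f)$ for some $f=f^\star\in\mathcal W_m$;*

(ii) *$\alpha$ is upper semicomputable.*

A *quadratic family* is a family $f_\theta=f_0+\theta f_1+\theta^2f_2$, $\theta\in[0,1]$, with symmetric $f_0,f_1,f_2\in\mathcal W_2$.

**Theorem 2.** *There is a quadratic family of nonnegative operators with the following property. For every closed set $\Sigma\subseteq[0,\infty)$ there is $\theta\in[0,1]$ with $\sigma_{\rm ess}(f_\theta)=\Sigma$. If $\Sigma$ meets $[0,1]$, one can also arrange that $\sigma_{\min}(f_\theta)=\min\Sigma$.*

**Theorem 3.** *Let $\mathcal K$ be a nonempty computably enumerable set of positive integers. There is a quadratic family of nonnegative operators such that $\hat f_{1/\ell}$ has spectrum $[0,\infty)$ for $\ell\in\mathcal K$, and purely discrete spectrum contained in $[1,\infty)$ for positive integers $\ell\notin\mathcal K$.*

The proofs are completed in Section 3.6. In the rest of Section 3, $\mathcal W=\mathcal W_2$ and $\mathcal S=\mathcal S(\mathbb R^2)$. Put $\Lambda=1+N_1+N_2$ and $\|\psi\|_s=\|\Lambda^s\psi\|$ for $s\in\mathbb Z$. These norms define the topology of $\mathcal S$. Let $\mathcal L$ be the algebra of continuous linear operators on $\mathcal S$.

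### 3.2 Cyclicity of triangular systems

Call $E\in\mathcal W$ an *Euler element* if it is not a scalar and $[E,\cdot]$ is diagonalizable on $\mathcal W$ with integer eigenvalues. Examples are $\partial_ix_i$ and all nonscalar $aN_1+bN_2+c$ with $a,b,c\in\mathbb Z$. Indeed, the generators $x_i,\partial_i$ are eigenvectors in the first case, and the generators $x_i\pm\partial_i$ are eigenvectors in the second.

**Lemma 4.** *Let $Q=\mathcal Wq_0$ be a left module with $Eq_0=0$ for an Euler element $E$. For every nonzero $c\in\mathcal W$ there is $q\in Q$ with $\mathcal Wcq=Q$.*

*Proof.* The module is the direct sum of the eigenspaces $Q_\mu$ of $E$, $\mu\in\mathbb Z$. Every submodule contains the homogeneous components of its elements. Each element of $\mathcal W$ shifts degrees by a bounded amount.

Since $Q$ is Noetherian, we can choose $q$ so that $L=\mathcal Wcq$ is maximal. If $|\mu|$ is large and $q'\in Q_\mu$, then $cq$ and $cq'$ have no degree in common. Hence $\mathcal Wc(q+q')$ contains both $cq$ and $cq'$. By maximality, $cq'\in L$.

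The set of $w\in\mathcal W$ such that $wQ_\mu\subseteq L$ for all large $|\mu|$ is a two-sided ideal. It contains $c$, so it contains $1$. Thus $Q/L$ has only finitely many nonzero degrees. It is therefore annihilated by a product of factors $E-\mu$, which is nonzero in $\mathcal W$. The annihilator of $Q/L$ is a two-sided ideal, so $Q=L$. ∎

A *polynomial system* is a finite list of homogeneous linear equations in unknowns $u_1,\dots,u_k$ with coefficients in $\mathcal W$. Its *module* is the left $\mathcal W$-module with these generators and relations. The system is *triangular* if for each $i$ some equation, possibly after left multiplication by an element of $\mathcal W$, has the form
$$E_iu_i=\sum_{j<i}F_{ij}u_j$$
with an Euler element $E_i$.

**Proposition 5.** *The module $M$ of a triangular system is generated by one element of the form $u_k+\sum_{j<k}c_ju_j$ with $c_j\in\mathcal W$.*

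*Proof.* Let $M_i=\sum_{j\le i}\mathcal Wu_j$. Lemma 4 applies to each $M_i/M_{i-1}$. These quotients are torsion modules by the Ore condition, and so is $M$.

We show by downward induction on $i<k$ that $M/M_i$ is generated by some $y\in u_k+M_{k-1}$. This is clear for $i=k-1$. Given $y$ for some $i\ge1$, choose $c\ne0$ with $cy=0$. Choose $q\in M_i$ such that $cq$ generates $M_i/M_{i-1}$. Since $c(y+q)=cq$, the module $\mathcal W(y+q)+M_{i-1}$ contains $M_i$. It then contains $y$, so it equals $M$. ∎

### 3.3 Definable operators

Let $\chi_0,\chi_1,\dots$ be the orthonormal Hermite functions. Recall that

- for even $l$, $\chi_l'(0)=0$ and $|\chi_l(0)|\asymp(l+1)^{-1/4}$;
- for odd $l$, $\chi_l(0)=0$ and $|\chi_l'(0)|\asymp l^{1/4}$.

For $n\ge1$ put
$$h_n=\chi_{2n-2}/\chi_{2n-2}(0),\qquad e_n=h_n\otimes h_1,\qquad N=\tfrac12N_1+1 .$$
Then $h_n(0)=1$ and $Ne_n=ne_n$. Let $\mathcal S_0\subset\mathcal S$ consist of the sums $\sum_n\gamma_ne_n$ with rapidly decreasing coefficients. Let $P\in\mathcal L$ be the orthogonal projection onto $\mathcal S_0$.

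Two linear systems with coefficients in $\mathcal L$ are *equivalent* if every equation of either one is a left $\mathcal L$-linear combination of the equations of the other. This is stronger than having the same solutions, because it also compares approximate solutions.

A continuous linear map $\Phi:\mathcal S_0^p\to\mathcal S_0^q$ is *definable* if there is a triangular polynomial system in unknowns $(u,u',w)\in\mathcal S^p\times\mathcal S^q\times\mathcal S^r$ with two properties. It contains the equations $N_2u_i=0$ and $N_2u_i'=0$, and it is equivalent to
$$u=Pu,\qquad u'=\Phi Pu,\qquad w=JPu\tag{1}$$
for some continuous linear $J:\mathcal S_0^p\to\mathcal S^r$.

**Lemma 6.**

(a) *For integers $0\le b<a$, the map $S_{a,b}:e_n\mapsto e_{an-b}$ is definable.*

(b) *The operator $N$ and all rational matrices are definable.*

(c) *Direct sums and compositions of definable maps are definable. If a definable map has a continuous inverse, that inverse is definable.*

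*Proof.* (a) Consider the system
$$N_2u=0,\qquad N_2u'=0,\qquad (N_1-N_2)w=0,\qquad \big(N_1-aN_2-2(a-b-1)\big)w'=0,$$
$$x_2v_1=\partial_2w,\quad x_2v_2=\partial_2w',\quad x_2v_3=w-u,\quad x_1v_4=w'-w,\quad x_2v_5=u'-w'.$$
It is triangular, as one sees by multiplying the last five equations by $\partial_2$ or $\partial_1$.

The operators in the first line are diagonal in the Hermite basis with integer eigenvalues. Each of these equations is therefore equivalent to the equation saying that the unknown equals its projection onto the kernel.

For the second line, define $\rho,\delta\in\mathcal L$ by $\rho y=y(x_1,0)h_1(x_2)$ and $\delta y=(y-\rho y)/x_2$. Then $\rho x_2=0$, $\delta x_2=1$ and $x_2\delta=1-\rho$. Hence $x_2v=y$ is equivalent to the pair $\rho y=0$, $v=\delta y$. The same holds with the variables exchanged. The second line thus determines the $v_i$ continuously and imposes five conditions on the coordinate axes.

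The Hermite coefficients of $w$ lie on a line that meets each row and each column of $\mathbb N_0^2$ at most once. The same is true for $w'$. The first two conditions on the axes therefore remove exactly the coefficients with odd second index. This leaves
$$w=\sum_n\gamma_n\,h_n\otimes h_n,\qquad w'=\sum_n\gamma_n'\,h_{an-b}\otimes h_n .$$
Since $h_n(0)=1$, the other three conditions say that
$$u=\sum_n\gamma_ne_n,\qquad \gamma'=\gamma,\qquad u'=\sum_n\gamma_n'e_{an-b}.$$
Each of these deductions, and its converse, only rescales and relabels Hermite coefficients with polynomial bounds. It is therefore carried out by elements of $\mathcal L$, and the system is equivalent to one of the form (1).

(b) Copies of the system for the identity $S_{1,0}$ impose $u=Pu$. Add new output unknowns $u'$ with the equations $N_2u'=0$ and $u'=Cu$, where $C$ is $N$ or the given matrix.

(c) For direct sums and compositions, take the union of the two systems. It is triangular when all input and output unknowns are listed first. For an inverse, exchange $u$ and $u'$. The equations $u=Pu$, $u'=\Phi Pu$ are equivalent to $u'=Pu'$, $u=\Phi^{-1}Pu'$. ∎

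It follows that sums, block matrices and blocks of definable maps are definable. Write $S_a=S_{a,0}$. The row $(S_{a,0},\dots,S_{a,a-1})$ is an isomorphism $\mathcal S_0^a\to\mathcal S_0$. The first block of its inverse is the definable map $D_a$ that sends $e_{an}$ to $e_n$ and annihilates the other basis vectors.

### 3.4 Counter machines

Fix a computable sequence $(r_j)_{j\ge1}$ of polynomials in $\mathbb Q[\theta]$ of degree at most two.

**Lemma 7.** *There are positive integers $n_1<n_2<\cdots$ and definable operators $H_0,H_1,H_2$ on $\mathcal S_0$, real and diagonal in the basis $(e_n)$, with the following property. For $\theta\in[0,1]$, the diagonal entries of $H^\theta=H_0+\theta H_1+\theta^2H_2$ satisfy*
$$H^\theta(n_j)=r_j(\theta)+\frac1{n_j},\qquad H^\theta(n)\ge n+\frac1n\quad\text{for }n\notin\{n_1,n_2,\dots\}.$$

*Proof.* Take a counter program [Min67] that starts with empty counters, never halts, and passes a distinguished *display* instruction infinitely often. At the $j$-th display, one designated counter holds $1$. For each coefficient of $r_j$, three further designated counters hold $y^+,y^-,y^\circ$ such that the coefficient equals $(y^+-y^-)/(1+y^\circ)$.

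*A machine that always halts.* Add two counters, a reservoir (number $0$) and a waste counter. We build a machine all of whose instructions have the following form: if counter $i$ is nonempty, move one token from $i$ to $i'$ and go to state $q'$; otherwise go to state $q''$. The case $i=i'$ is allowed. The machine has three phases.

1. It tests the counters other than the reservoir, and halts if one of them is nonempty.
2. It simulates the program. Before each instruction it pays a toll by moving a token from the reservoir to the waste. Increments take a token from the reservoir, and decrements move a token to the waste.
3. When a token is needed and the reservoir is empty, it enters a cleanup routine. This routine returns all tokens to the reservoir, one counter after another, and halts. A separate copy of the routine is used if the failure occurs at the toll of the display instruction.

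The total number $\tau$ of tokens is conserved. From *every* configuration the machine halts within $O(\tau+1)$ steps. From the initial state it halts with all counters restored.

Suppose the machine starts with $\tau$ tokens, all in the reservoir. Then the cleanup makes exactly $\tau$ moves. The separate copy is used exactly when $\tau=\tau_j$ for some $j$. Here $\tau_1<\tau_2<\cdots$ are the numbers of tokens that an unlimited run draws before the tolls of the successive displays.

*The transition operator.* Assign distinct primes $\pi_0=2,\pi_1,\dots$ to the counters. A positive integer $n$ represents the configuration in which counter $i$ holds the exponent of $\pi_i$ in $n$. Mark some of the moves, and let $\omega$ be either $\frac12$ or $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.

Define a block operator $\Theta$ on a direct sum of copies of $\mathcal S_0$ (or $\mathcal S_0^2$), one for each state. For the instruction at state $q$:

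- the block from $q$ to $q'$ is $S_{\pi_{i'}}D_{\pi_i}$, multiplied by $\omega$ if the move is marked;
- the block from $q$ to $q''$ is $1-S_{\pi_i}D_{\pi_i}$.

The two blocks are added if $q'=q''$. The halting state is sent to zero. By Lemma 6, $\Theta$ is definable.

A run from $n$ has $O(1+\log n)$ steps and visits only integers at most $n^C$, where $C=\log_2\max_i\pi_i$. Also $\|\omega^p\|\le1+p$. Thus $\sum_{t\ge0}\Theta^t$ is a finite sum on each basis vector, and each norm $\|\cdot\|_s$ of the result grows polynomially in $n$. This sum therefore defines a continuous inverse of $1-\Theta$, which is definable by Lemma 6. Its block from the initial state to the halting state is the diagonal operator with entries $\omega^{p(n)}$, where $p(n)$ counts the marked moves of the run.

*Reading the output.* First mark all cleanup moves and take $\omega=\frac12$. This gives a definable diagonal operator $G$. The entries of $NG$ are positive integers, and they equal $1$ exactly at the powers of $2$.

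Next mark only the moves that empty one designated counter in the separate cleanup, and take the unipotent $\omega$. The corner entry of $\omega^{p(n)}$ is $p(n)$. We obtain a definable diagonal operator with integer entries in $[0,n]$. Its entry at $n_j=2^{\tau_j}$ is the content of that counter at the $j$-th display, and it vanishes at the other powers of $2$.

Let $Y_*$ be this operator for the counter that holds $1$. Then
$$Z=(NG-1)^2+1-Y_*$$
has nonnegative integer entries, which vanish exactly at the $n_j$. By forming quotients $(Y^+-Y^-)(1+Y^\circ)^{-1}$, we obtain definable diagonal operators $Y_0,Y_1,Y_2$ with $|Y_i(n)|\le n$, whose entries at $n_j$ are the coefficients of $r_j$. Put
$$H_0=Y_0+N^{-1}+4ZN,\qquad H_1=Y_1,\qquad H_2=Y_2.\qquad∎$$

### 3.5 Realization of computable sequences

For a real sequence $(s_j)$, let $\operatorname{Lim}(s_j)$ be the set of finite limits of its subsequences.

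**Theorem 8.** *Let $(r_j)_{j\ge1}$ be a computable sequence of polynomials in $\mathbb Q[\theta]$ of degree at most two, all nonnegative on $[0,1]$. There is a quadratic family such that for every $\theta\in[0,1]$,*
$$\sigma_{\min}(f_\theta)\ge\min\Big\{1,\inf_jr_j(\theta)\Big\},\qquad\sigma_{\rm ess}(f_\theta)=\operatorname{Lim}\big(r_j(\theta)\big).$$

*Proof.* Fix $\varepsilon=1/18$.

*Step 1: an almost isometric encoding.* Take a system in unknowns $(u,u',w)$ that defines the map $\Phi=(H_0,H_1,H_2):\mathcal S_0\to\mathcal S_0^3$ from Lemma 7. Add a last unknown $z$ with the equation $N_2z=0$, and write $\mathbf u=(u,u',w,z)$. By Proposition 5, the module of this system has a generator $c\mathbf u$, where $c$ is a row over $\mathcal W$ with last entry $1$.

Only now do we add the equation $z=\kappa N^Du$, with positive integers $\kappa,D$ to be chosen. The new module is a quotient of the old one, so it has the same generator. Write the full system as $R\mathbf u=0$. It is equivalent to $\mathbf u=\mathbf JPz$, where
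$$\mathbf Jz=(y,\Phi y,Jy,z),\qquad y=\kappa^{-1}N^{-D}z\qquad(z\in\mathcal S_0).$$
Thus $R\mathbf J=0$, and there is a matrix $L$ over $\mathcal L$ such that
$$\mathbf u=\mathbf JPz+LR\mathbf u\quad\text{for all }\mathbf u.\tag{2}$$

Put $U=c\mathbf J:\mathcal S_0\to\mathcal S$. Then $Uz-z$ is the image of $y$ under a continuous map that does not depend on $\kappa$ or $D$. Hence $\|Uz-z\|_1\le C\|y\|_{s_0}$ for some fixed $C$ and $s_0\ge0$. Taking $D=s_0+1$ and $\kappa$ large gives
$$\|Uz-z\|_1\le\varepsilon\|z\|_{-1}.\tag{3}$$

*Step 2: one unknown.* Since $c\mathbf u$ generates the module, there are a column $v$ and a matrix $B$ over $\mathcal W$ with $1-vc=BR$. It follows that $vU=\mathbf J$. Let $g$ be the column obtained by stacking $Rv$ and $1-cv$. Then $gU=0$.

Let $v_z$ be the last entry of $v$. Applying (2) to $v\psi$ shows that every $\psi\in\mathcal S$ decomposes as
$$\psi=Uz+\eta,\qquad z=Pv_z\psi,\qquad\eta=cLRv\psi+(1-cv)\psi.\tag{4}$$
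Since $Pv_zU=1$, this is a direct sum decomposition of $\mathcal S$. Moreover $g\eta=g\psi$, and $\eta$ is a continuous linear function of $g\eta$.

Let $v_i'$ be the entry of $v$ that corresponds to the output of $H_i$. Then $\kappa N^Dv_i'Uz=H_iz$. Let $V_i$ be the symmetric part of $\kappa v_z^\star N^Dv_i'$, and put $V^\theta=V_0+\theta V_1+\theta^2V_2$. We obtain
$$\langle V^\theta Uz,Uz\rangle=\langle H^\theta z,z\rangle .$$

By continuity, there are positive integers $s,K$ such that $\beta(\eta)=K\|g\eta\|_s^2$ satisfies
$$\|\eta\|_1+\|V^\theta\eta\|_1\le\varepsilon\,\beta(\eta)^{1/2}\tag{5}$$
for all $\theta\in[0,1]$ and all $\eta$ as in (4). Define
$$f_\theta=V^\theta+K\sum_ig_i^\star\Lambda^{2s}g_i .$$

*Step 3: the lower bound.* In the coordinates (4),
$$\langle f_\theta\psi,\psi\rangle=\langle H^\theta z,z\rangle+\beta(\eta)+\mathcal R_1,\qquad\|\psi\|^2=\|z\|^2+\mathcal R_2,$$
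where
$$\mathcal R_1=2\operatorname{Re}\langle Uz,V^\theta\eta\rangle+\langle V^\theta\eta,\eta\rangle,$$
$$\mathcal R_2=\|Uz\|^2-\|z\|^2+2\operatorname{Re}\langle Uz,\eta\rangle+\|\eta\|^2 .$$
By (3), $\|Uz\|_{-1}\le2\|z\|_{-1}$ and $\big|\|Uz\|^2-\|z\|^2\big|\le3\varepsilon\|z\|_{-1}^2$. Together with (5), this gives
$$|\mathcal R_1|+|\mathcal R_2|\le9\varepsilon\big(\|z\|_{-1}^2+\beta(\eta)\big)=\tfrac12\big(\|z\|_{-1}^2+\beta(\eta)\big).\tag{6}$$

Let $\alpha=\min\{1,\inf_jr_j(\theta)\}$. Lemma 7 gives $H^\theta\succeq\alpha+N^{-1}$, and $N^{-1}\succeq\Lambda^{-2}$ on $\mathcal S_0$. Since $0\le\alpha\le1$, (6) implies $\langle f_\theta\psi,\psi\rangle\ge\alpha\|\psi\|^2$.

*Step 4: the essential spectrum.* Let $\mathcal E$ be the form domain of $\hat f_\theta$. By (6), it is the completion of $\mathcal S$ for the equivalent Hilbert norm given by
$$\langle(H^\theta+1)z,z\rangle+\beta(\eta).\tag{7}$$
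A real number $\lambda$ lies outside $\sigma_{\rm ess}(f_\theta)$ if and only if the bounded form $\langle(f_\theta-\lambda)\psi,\psi\rangle$ on $\mathcal E$ is Fredholm. Indeed, in the usual form norm its operator is unitarily equivalent to $(\hat f_\theta-\lambda)(\hat f_\theta+1)^{-1}$.

Along a weakly null sequence in $\mathcal E$, we have $\|z\|_{-1}\to0$ and $\|\eta\|\to0$, because $\Lambda^{-1}$ is compact. The norms $\|\eta\|_1$ and $\|V^\theta\eta\|_1$ remain bounded by (5). Hence $\mathcal R_1$ and $\mathcal R_2$ tend to zero, so they are compact forms.

It therefore suffices to consider $\langle(H^\theta-\lambda)z,z\rangle+\beta(\eta)$. In the norm (7), this form is represented by
$$(H^\theta-\lambda)(H^\theta+1)^{-1}\oplus1 .$$
This operator fails to be Fredholm exactly when $\lambda\in\operatorname{Lim}(H^\theta(n))$. By Lemma 7, that set is $\operatorname{Lim}(r_j(\theta))$. ∎

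### 3.6 Proofs of the main theorems

*Proof of Theorem 1.* (i)⇒(ii): The Gaussian moment matrices of $f$ have rational entries. Their least generalized eigenvalues $\lambda_d$ are computable uniformly in $d$, and they decrease to $\sigma_{\min}(f)$ by [KMV25, Corollary 12].

(ii)⇒(i): After an integer shift, we may assume $\alpha\in[0,1]$. Apply Theorem 8 to a computable sequence of rational constants $r_j\downarrow\alpha$, and take $\theta=0$. Then $\sigma_{\min}(f_0)\ge\alpha$ and $\alpha\in\sigma_{\rm ess}(f_0)$, so $\sigma_{\min}(f_0)=\alpha$. Viewing $f_0$ as an element of $\mathcal W_m$ does not change this value. ∎

*Proof of Theorem 2.* Enumerate the nonempty finite sequences $c=(c_1,\dots,c_\ell)$ of nonnegative rationals, and let $j(c)\ge1$ be the position of $c$. By induction on $\ell$, choose computably rationals $\rho_c$ and $0<\varepsilon_c\le1/j(c)$ such that the intervals $I_c=[\rho_c-\varepsilon_c,\rho_c+\varepsilon_c]$ have the following properties.

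- The intervals of sequences of length one are disjoint subsets of $[0,1]$.
- The intervals of the one-term extensions of $c$ are disjoint subsets of $[\rho_c-\varepsilon_c^2,\rho_c+\varepsilon_c^2]$.

Apply Theorem 8 to the polynomials
$$r_{j(c)}(\theta)=c_\ell+\varepsilon_c^{-3}(\theta-\rho_c)^2 .$$

Given $\Sigma$, choose nonnegative rationals $s_1,s_2,\dots$ with $\operatorname{Lim}(s_\ell)=\Sigma$. If $\Sigma\neq\emptyset$, take them at least $\min\Sigma$. Let $\theta$ be the common point of the intervals of the prefixes of this sequence.

If $c$ is the prefix of length $\ell$, then $s_\ell\le r_{j(c)}(\theta)\le s_\ell+\varepsilon_c$. If $c$ is not a prefix, then $\theta\notin I_c$, so $r_{j(c)}(\theta)\ge1/\varepsilon_c\ge j(c)$. Hence $\operatorname{Lim}(r_j(\theta))=\Sigma$. If $\Sigma$ meets $[0,1]$, we also have $\inf_jr_j(\theta)\ge\min\Sigma$. Both assertions now follow from Theorem 8. ∎

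*Proof of Theorem 3.* Let $(\ell_j,s_j)_j$ be a computable enumeration of $\mathcal K\times\mathbb Q_{\ge0}$. Apply Theorem 8 to
$$r_j(\theta)=s_j+j\,\ell_j^2(\ell_j+1)^2\Big(\theta-\frac1{\ell_j}\Big)^2 .$$
We have $r_j(1/\ell)=s_j$ if $\ell_j=\ell$, and $r_j(1/\ell)\ge j$ otherwise. For $\ell\in\mathcal K$ the limit set is $[0,\infty)$. For $\ell\notin\mathcal K$ it is empty, and all terms are at least $1$. ∎

**Corollary 9.** *There is a semibounded $f=f^\star\in\mathcal W_2$ with the following properties.*

(a) *No computable sequence of rational lower bounds converges to $\sigma_{\min}(f)$.*

(b) *There is no computable sequence of positive rationals $\varepsilon_d\to0$ such that the upper bounds of [KMV25] satisfy $\lambda_d-\sigma_{\min}(f)=O(\varepsilon_d)$.*

*Proof.* Apply Theorem 1 to $\alpha=1-\sum_{\ell\in\mathcal K}4^{-\ell}$, where $\mathcal K$ is computably enumerable and undecidable. This number is upper semicomputable but not computable, which gives (a). An estimate as in (b) would give computable lower bounds $\lambda_d-C\varepsilon_d$ converging to $\alpha$, contradicting (a). ∎

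## 4 One mode

**Theorem 10.** *Let $f$ be a symmetric differential operator on $\mathbb R$ with complex polynomial coefficients that is bounded below on $\mathcal S(\mathbb R)$. Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the real and imaginary parts of its coefficients.*

(a) *Every boundary point of $\sigma_{\rm ess}(f)$ lies in the countable field $\Bbbk$.*

(b) *If the coefficients are rational, then $\sigma_{\min}(f)$ is a computable number.*

We may assume that $f$ is not constant. Conjugation by $e^{it\partial^2}$ is unitary, preserves $\mathcal S(\mathbb R)$, and adds a multiple of $i\partial$ to $x$. For a suitable rational $t$, it makes the leading coefficient of $f$ constant. So we assume this from now on. The order of $f$ is then even and positive.

### 4.1 Asymptotics of solutions

A *monomial* is a function $e^{Q(x)}x^\rho(\log x)^l$, where $l\in\mathbb N_0$, $\rho\in\mathbb C$, and $Q$ is a polynomial in some $x^{1/p}$ without constant term. By the classical theory of irregular singular points [Was65], every linear differential equation with polynomial coefficients has a basis of solutions that are asymptotic to distinct monomials as $x\to+\infty$.

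Collecting the dominant terms, we can write every nonzero solution as
$$\mu(x)\big(s(x)+o(1)\big).\tag{8}$$
Here $\mu$ is the modulus of a monomial, and $s=\sum_jc_je^{i\varphi_j}$ is a nonzero finite sum with distinct phases of the form $\operatorname{Im}Q+\operatorname{Im}\rho\cdot\log x$. Integration by parts in the cross terms gives
$$\frac1{\log X}\int_X^{X^2}|s(x)|^2\,\frac{dx}x\longrightarrow\sum_j|c_j|^2>0\qquad(X\to\infty).\tag{9}$$
If $\mu$ is not square integrable at infinity, then $\mu^2\ge1/x$ for large $x$. By (9), the square integrable solutions are therefore spanned by the basis solutions whose monomials are square integrable.

**Lemma 11.** *Let $\lambda_0\in\mathbb R\setminus\Bbbk$. For real $\lambda$ near $\lambda_0$, the solutions of $fy=\lambda y$ in $L^2(0,\infty)$ have a basis, of constant size, that depends continuously on $\lambda$ in $L^2$. The same holds on $(-\infty,0)$.*

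*Proof.* The zeros, poles and branch points of a nonzero algebraic function over $\Bbbk(\lambda)$ lie in $\Bbbk$. We can therefore realize the algebraic closure $\mathbb K$ of $\Bbbk(\lambda)$ as a field of holomorphic germs at $\lambda_0$, in which no nonzero element vanishes at $\lambda_0$. The real part of such a germ on the real axis again belongs to $\mathbb K$. Hence it has constant sign, or vanishes identically, near $\lambda_0$.

By the formal classification over $\mathbb K$ [vdPS03, Chapter 3], the companion system has a formal fundamental matrix
$$G(x)\,x^{\mathcal N}\operatorname{diag}\big(e^{Q_j}x^{\rho_j}\big).$$
Here $G$ is invertible over $\mathbb K((x^{-1/p}))$, and $\mathcal N$ is a constant nilpotent matrix commuting with the diagonal factor. We may assume that $\rho_i=\rho_j$ whenever $Q_i=Q_j$ and $\rho_i-\rho_j\in\frac1p\mathbb Z$. Gaussian elimination within the groups of equal pairs $(Q_j,\rho_j)$ gives a basis of formal scalar solutions with distinct leading monomials.

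Replace $G$ by a long truncation and use $Gx^{\mathcal N}$ as a change of variables. The system becomes
$$\zeta'=\big(\operatorname{diag}(Q_j'+\rho_j/x)+O(x^{-M-2})\big)\zeta$$
uniformly for $\lambda$ near $\lambda_0$, with $M$ as large as we wish. Take $M>|\operatorname{Re}(\rho_i-\rho_j)|$ for all $i,j$.

We now use Levinson's integral equation [CL55, Chapter 3] for the $j$-th solution. Integrate its $i$-th component from a fixed large point if $\operatorname{Re}(Q_i-Q_j)\to-\infty$, and from infinity otherwise. These alternatives do not depend on $\lambda$, by the first paragraph. The resulting map is a contraction for the relative error in the supremum norm with weight $x^M$, uniformly in $\lambda$. It gives solutions
$$\zeta=e^{Q_j}x^{\rho_j}\big(\mathbf e_j+O(x^{-M})\big)$$
that are continuous in $\lambda$.

For large $M$ we thus obtain a basis of scalar solutions that are asymptotic to the distinct leading monomials, uniformly in $\lambda$. Whether a monomial is square integrable depends only on the signs of the real parts of the coefficients of $Q$ and of $\rho+\frac12$. These signs are constant near $\lambda_0$. The claim follows by dominated convergence. ∎

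### 4.2 Proof of Theorem 10

*Proof of (a).* Let $A_0$ be the closure of $f$ on $C_c^\infty(\mathbb R\setminus\{0\})$. It has finite deficiency indices $(d,d)$, so all its self-adjoint extensions have essential spectrum $\sigma_{\rm ess}(f)$. It has no eigenvalues, because the functions in its domain have zero Cauchy data at $0$. Put $Z_\lambda=\ker(A_0^*-\lambda)$.

Suppose that $\lambda_0\notin\Bbbk$ is a boundary point of $\sigma_{\rm ess}(f)$. It is a limit of real points $\lambda$ in the resolvent set of $\hat f$, at which $\dim Z_\lambda=d$. By Lemma 11, $\dim Z_\lambda=d$ for all real $\lambda$ near $\lambda_0$. Moreover, these spaces vary continuously in the graph norm of $A_0^*$.

The image of $Z_{\lambda_0}$ in $\operatorname{dom}A_0^*/\operatorname{dom}A_0$ is Lagrangian for the boundary form. A complementary Lagrangian subspace defines a self-adjoint extension $A$. By continuity,
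$$\operatorname{dom}A_0^*=\operatorname{dom}A\dotplus Z_\lambda$$
for all $\lambda$ in an open interval $I\ni\lambda_0$, with uniformly bounded projections.

Let $h\in C_c^\infty(\mathbb R\setminus\{0\})$. On each half-line, solve $(f-\lambda)y=h$ with $y=0$ near infinity. After subtracting the component in $Z_\lambda$, we obtain $y_\lambda\in\operatorname{dom}A$ with $(A-\lambda)y_\lambda=h$, bounded uniformly for $\lambda\in I$. The spectral measure $\nu$ of $h$ therefore satisfies
$$\nu([\lambda-\epsilon,\lambda+\epsilon])\le C\epsilon^2\qquad(\lambda\in I,\ \epsilon>0).$$
This forces $\nu(I)=0$. Such functions $h$ are dense, so $I$ is disjoint from the spectrum of $A$. This contradicts $\lambda_0\in\sigma_{\rm ess}(f)$. ∎

*Proof of (b).* Let $\alpha=\sigma_{\min}(f)$. If $\alpha\in\sigma_{\rm ess}(f)$, then $\alpha$ is algebraic by (a). Otherwise $\hat fu=\alpha u$ for a unit vector $u$.

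Let $\lambda(t)$ be the least Dirichlet eigenvalue of $f$ on $[-t,t]$. Let $y_t$ solve the Dirichlet problem $(f-\alpha+1)y=u$ on this interval. By the variational principle, $\int_{-t}^ty_t\bar u$ increases to $\langle(\hat f-\alpha+1)^{-1}u,u\rangle=1$. Thus $\Delta(t)=1-\int_{-t}^ty_t\bar u$ decreases to zero, and
$$1-\Delta(t)\le\frac1{\lambda(t)-\alpha+1}.\tag{10}$$

The difference $u-y_t$ solves the homogeneous equation $(f-\alpha+1)y=0$. By Cramer's rule, $\Delta=F_1/F_2$, where $F_1,F_2$ are built from solutions of differential equations with polynomial coefficients by sums, products, derivatives, antiderivatives, conjugation and reflection. These operations preserve the class of such solutions. Hence, unless $\Delta$ vanishes identically, $F_1$ and $F_2$ have the form (8), say with data $\mu_1,s_1$ and $\mu_2,s_2$.

By (9), there are arbitrarily large points at which $|s_1|$ is bounded below. At these points $\mu_1/\mu_2=O(\Delta)$ tends to zero. A quotient of two such moduli either tends to infinity, equals $1$, or is $O(1/\log t)$, so the last case holds.

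By (9) again, for large $t$ the interval $[\sqrt t,t]$ contains a point at which $|s_2|$ is bounded below. At that point $\Delta=O(1/\log t)$. By monotonicity and (10), there is an integer $C$ such that
$$0\le\lambda(t)-\alpha\le C/\log t\qquad(t\ge2).$$

Fix a rational $\alpha_0<\alpha$. For integer $t$ and rational $\lambda>\alpha_0$, the inequality $\lambda<\lambda(t)$ holds exactly when the characteristic determinant of the Dirichlet problem has no zero in $[\alpha_0,\lambda]$. This determinant is a computable function, so the inequality can be verified in finite time whenever it is true. Hence $\alpha=\sup_t(\lambda(t)-C/\log t)$ can be computably approximated from below. It is also upper semicomputable, as in the proof of Theorem 1. ∎

## 5 Examples

**Example 12.** Apply Theorem 8 to a computable sequence of constants. If the sequence lists every prime infinitely often, we obtain an element of $\mathcal W_2$ whose essential spectrum is the set of primes. If it lists the endpoints of the intervals in the middle-thirds construction, the essential spectrum is the Cantor set. By Theorem 10(a), no semibounded operator with polynomial coefficients in one variable has this essential spectrum.

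**Example 13.** Take $\mathcal K$ undecidable in Theorem 3. The elements $f_{1/\ell}-\frac12$ of $\mathcal W_2$ have bounded degree, and their spectral minima are either $-\frac12$ or at least $\frac12$. No algorithm decides which case occurs.

**Example 14.** Consider any system of positivity certificates for $\mathcal W_2$ that is sound and can be checked by an algorithm. Let $f$ be as in Corollary 9. The rationals $\lambda$ for which $f-\lambda$ has a certificate form a computably enumerable set of lower bounds. Their supremum is therefore strictly less than $\sigma_{\min}(f)$. So some strictly positive element $f-\lambda$ has no certificate. In particular, for two or more modes, the strict Positivstellensatz of [Sch05] has no extension to all strictly positive elements that has such certificates.

## 6 Conclusion

For two or more modes and rational coefficients, the upper bound hierarchy of [KMV25] gives the only general restriction on the value of a finite ground state energy. A general theory of convergence rates, or of complete lower bounds, must therefore assume more about the operator. For one mode, every finite ground state energy of an operator with rational coefficients is computable.

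Our results have three limitations. The operators constructed have large degree, which we have not estimated. The statements on spectra concern Friedrichs extensions: we do not prove essential self-adjointness, and we do not prescribe the isolated eigenvalues. Finally, Theorem 10(b) gives an algorithm for each operator separately, and we do not show that one algorithm works for all of them.
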